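# When laying down arms pays off: Discarding resources in Colonel Blotto games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A competitor is usually better off with more resources. However, if its opponent is also fighting elsewhere, its strength affects how that opponent divides its forces. Can it then pay to throw resources away in public? Chandan, Paarporn and Marden showed that it cannot when two players face a common adversary in General Lotto games, where budgets bind only in expectation. We establish two limits of this result.

First, it fails in Colonel Blotto games, where budgets bind exactly. We prove that the gain a player can be sure of by discarding a fraction $\theta$ of its budget is at most $\min\{\phi-H,\ \bar v/\theta\}$. Here $\phi=\sum_b v_b$ and $H=(\sum_b 1/v_b)^{-1}$ are computed from its own battlefield values, and $\bar v$ is the largest battlefield value on the other front. The first bound is attained for every $\theta$ and every front with at least two battlefields, for suitable budgets and values on the other front. The player then goes from winning nothing to winning $\phi-H$. The second bound has the best possible constant, and is tight within a factor of four for every $\theta$.

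Second, we consider networks of General Lotto games in which players split their budgets simultaneously and may value the same front differently. Discarding is unprofitable for all budgets and values if and only if the network is a forest. On every other network, an arbitrarily small disagreement about a single front can make it profitable.

## I. Introduction

In a Colonel Blotto game, two players spread limited budgets over a set of battlefields, and each battlefield goes to the player who sends more. Solutions are known for two battlefields [6], for equally valued battlefields [7], and when no battlefield is too valuable relative to the budget ratio [9]. Much of the work on multi-stage competition uses the General Lotto game instead. Its payoffs have a closed form, and they approximate Blotto payoffs when the battlefields are many and small.

Chandan, Paarporn and Marden [1] use this approximation to study announcements by one of two players who face a common adversary. They find that pre-committing forces to a battlefield can be profitable. They also find that a simpler announcement, a promise to leave part of the budget unused, never is [1, Thm. 2]. We call this announcement a *discard*. An example is a firm that publicly cuts its advertising budget in the hope that a larger rival will turn to another market.

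This paper asks how far the impossibility of a profitable discard extends. We first keep the three players of [1] and restore the Blotto budget constraint. We then keep the Lotto constraint and let the players form an arbitrary network.

The closest later work is [2], which studies concessions of budget and of battlefields in Lotto games and finds benefits in conceding battlefields. Pre-commitments to several battlefields are treated in [3]. A player can profit from *giving* resources to another player, both against a common adversary [4], [5] and in networks of Tullock contests [10]. There, the donated resources go on to occupy an opponent, whereas discarded resources occupy no one. The idea that weakening oneself can be a useful commitment is due to Schelling [13], and profitable destruction of endowments is known in exchange economies [14]. We know of no earlier example of a profitable discard in the games considered here.

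### Our Contributions:

In the three-player Blotto game, we bound the gain from a discard for arbitrary budgets and battlefield values (Theorem 1), and construct instances showing that the bounds are sharp (Theorem 2). With $n\ge2$ equal battlefields on each front and suitable parameters, a player's share of its front rises from $0$ to $1-1/n^2$. The fraction discarded can be any prescribed number in $(0,1)$.

In Lotto networks with player-specific front values, we show that the result of [1] extends to forests and to no other graphs (Theorem 3).

## II. Preliminaries: One-Shot Blotto and Lotto Games

A *front* is a set of $n\ge1$ battlefields with values $v_b>0$. We write
$$\phi=\sum_b v_b,\qquad \bar v=\max_b v_b,\qquad H=\Big(\sum_b \frac1{v_b}\Big)^{-1}.$$
For equal values, $H=\phi/n^2$. An adversary $A$ and a defender simultaneously allocate their budgets to the battlefields. As in [1], ties go to $A$. A player's payoff $u$ is the expected value that it wins. The payoff used in [1] is $2u-\phi$.

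In the *Colonel Blotto game*, every realized allocation must respect the budget. Let $W(\rho)$ be the value to $A$ when its budget is $\rho$ times the defender's. This value exists because $A$'s payoff is upper semicontinuous [15]. It is the infimum, over the defender's mixed strategies, of $A$'s best-response payoff. Hence $W$ is nondecreasing and upper semicontinuous.

In the *General Lotto game*, budgets need only be respected in expectation. A player with budget $x$ facing budget $y$ wins the share [4]
$$L(x,y)=\begin{cases}x/(2y)& x\le y,\\ 1-y/(2x)&x>y,\end{cases}$$
where we set $L(0,0)=1/2$.

We use the following result. Its application to Blotto games is due to Perchet, Rigollet and Le Gouic [9].

**Proposition 1** (Wang and Wang [8]). *Consider distributions with nonincreasing densities on the supports $[0,\ell_1],\dots,[0,\ell_n]$, with means $\mu_1,\dots,\mu_n$. If $\max_b\ell_b\le\sum_b\mu_b$, they can be coupled so that their sum is constant.*

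The conclusion persists if the distributions also have atoms at $0$. To see this, spread each atom uniformly over $[0,\varepsilon]$ and take a weak limit of the couplings.

## III. Discards in the Three-Player Blotto Setting

Player $A$, with budget $X_A>0$, faces players 1 and 2 on separate fronts. Player $j$ has budget $X_j>0$, and its front has parameters $n_j,\phi_j,\bar v_j,H_j$ and value function $W_j$. Play has three stages.

1. Player 1 may publicly discard a fraction $\theta\in(0,1)$ of its budget. Its remaining budget is $X=(1-\theta)X_1$ if it does so, and $X=X_1$ otherwise.
2. Player $A$ publicly sends $y\in[0,X_A]$ to front 1 and the rest to front 2.
3. A Colonel Blotto game is played on each front.

Thus $A$ chooses $y$ to maximize
$$W_1(y/X)+W_2\big((X_A-y)/X_2\big),$$
and player 1 receives $\phi_1-W_1(y/X)$. The maximum is attained, possibly at several splits. We define the *gain* $\Gamma$ as the infimum of player 1's payoff over optimal splits after the discard, minus the supremum over optimal splits without it. A positive gain therefore does not depend on how $A$ chooses among optimal splits.

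**Theorem 1.** *For all budgets, all battlefield values and all $\theta\in(0,1)$,*
$$\Gamma\le\min\Big\{\phi_1-H_1,\ \frac{\bar v_2}{\theta}\Big\}.$$

**Theorem 2.** *Fix any $\theta\in(0,1)$.*

*1) Take any battlefield values with $n_1\ge2$ and $\phi_1-H_1<H_2<\phi_1$. There is a nonempty open set of budgets, with $X_1,X_2<X_A$, on which player 1 receives $0$ without the discard and $\phi_1-H_1$ with it.*

*2) There is an instance with $\Gamma\ge\bar v_2/(4\theta)$. For every $\varepsilon>0$, there is also an instance with $\Gamma\ge(1-\varepsilon)\bar v_2$.*

Appendix A contains both proofs. Any second front can be rescaled to meet the condition in part 1, so $\phi_1-H_1$ is exactly the largest gain available on a given first front. Letting $\theta\to1$ in part 2 shows that the bound $\bar v_2/\theta$ cannot be multiplied by a constant below one.

**Example.** Player 1 defends two battlefields worth 4 each, with budget 12. Player 2 defends one battlefield worth 7, with budget 50. The adversary has 55.

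If $A$ defeats player 2, its remaining 5 units win nothing against the allocation $(6,6)$. It therefore prefers to take both of player 1's battlefields, for a payoff of 8.

Now let player 1 discard 3 units. The 5 spare units then win 2 in expectation, so defeating player 2 yields $7+2>8$. The adversary switches targets, and player 1's payoff rises from 0 to 6.

**Remark 1.** With $n$ equal battlefields on each front, part 1 of Theorem 2 applies however large $n$ is, but it requires $\phi_2\approx n^2\phi_1$. Theorem 1 gives $\Gamma\le\phi_2/(n\theta)$ in this case. For fixed $\theta$ and large $n$, a gain comparable to $\phi_1$ is thus possible only if the other front is much more valuable.

## IV. The Network Setting

We now return to Lotto games. Let $G$ be a finite simple graph without isolated vertices. Each vertex $i$ is a player with budget $X_i>0$, and each edge $ij$ is a front. The two players on a front agree on the relative values of its battlefields, but their total values $\phi_{ij},\phi_{ji}>0$ may differ. Values are *common* if $\phi_{ij}=\phi_{ji}$ on every front.

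The players simultaneously choose forces $x_{ij}\ge0$ with $\sum_jx_{ij}\le X_i$. A Lotto game is then played on each front, so player $i$ receives
$$u_i=\sum_j\phi_{ij}L(x_{ij},x_{ji}).$$
An *equilibrium* is a pure Nash equilibrium in these forces, and one always exists (Lemma 3). This is the model of [10] with Lotto contests and player-specific values. A path with two edges and common values gives the payoffs of the three-player game in [1].

A discard by player $i$ is *profitable* if every equilibrium after the discard gives $i$ strictly more than every equilibrium before it.

**Theorem 3.** *1) If $G$ is a forest, no discard is profitable, whatever the budgets and values. The same holds on any graph when values are common.*

*2) If $G$ contains a cycle, then for every $\eta>0$ there are budgets and values for which some player has a profitable discard. The values can be chosen to agree on every front but one, and to satisfy $|\phi_{ij}/\phi_{ji}-1|<\eta$ on that front.*

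The proof is in Appendix B. Part 1 builds on the standard monotonicity argument for concave games [12], which has been applied to conflict networks in [11]. The main work is the construction for part 2. The discarding player is outnumbered on both of its fronts in the cycle, and the rest of the cycle is tuned so that both opponents withdraw proportionally more than it discards. The resulting gain is positive, but we do not claim that it is large.

## V. Conclusion and future work

The result that discarding never pays in the three-player Lotto game extends to all forests, even with player-specific front values. With such values it extends to no other graph. It also fails under the Blotto budget constraint, where a discard can take a player from nothing to almost its whole front.

Two quantitative questions remain open. One is the exact worst case of $\Gamma/\bar v_2$ for each fixed $\theta$, which we have determined within a factor of four. The other is the largest gain possible in a Lotto network with a given level of disagreement.

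## Appendix

### A. The Three-Player Blotto Setting

We need two facts about $W$ for arbitrary battlefield values. The first identifies its lowest and highest steps by a classical hide-and-seek argument. For two battlefields and for equal values, these steps appear in [6], [7].

**Lemma 1.** *i) $W(\rho)=0$ for $\rho<1/n$. For $\rho\ge1/n$ we have $W(\rho)\ge H$, with equality if $\rho<1/(n-\frac12)$.*

*ii) $W(\rho)=\phi$ for $\rho\ge n$. For $\rho<n$ we have $W(\rho)\le\phi-H$, with equality if $\rho\ge n-\frac12$.*

*Proof.* Give the defender budget 1. Let $b^*$ be a random battlefield, equal to $b$ with probability $H/v_b$.

i) If $\rho<1/n$, the defender wins everything by placing $1/n$ on each battlefield.

If $\rho\ge1/n$, let $A$ place $\rho$ on $b^*$. Any allocation of the defender leaves at most $1/n$ on some $b$, so $A$ wins at least $(H/v_b)v_b=H$.

If $\rho<q:=1/(n-\frac12)$, let the defender place $q/2$ on $b^*$ and $q$ on every other battlefield. Then $A$ can win only $b^*$, and it can afford $q/2$ on at most one battlefield. So it wins at most $H$.

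ii) If $\rho\ge n$, then $A$ wins everything by placing 1 on each battlefield.

If $\rho<n$, any allocation of $A$ leaves less than 1 somewhere. The defender therefore wins at least $H$ by placing 1 on $b^*$.

If $\rho\ge n-\frac12$, let $A$ place $\frac12$ on $b^*$ and 1 on every other battlefield. The defender can win only $b^*$, and it can exceed $\frac12$ on at most one battlefield. So it wins at most $H$. ∎

The second fact confines the non-concavity of $W$ to its two ends.

**Lemma 2.** *There is a nondecreasing concave function $c$ with $c(0)=0$ and $W\le c\le\phi$ such that every $\rho\ge0$ satisfies at least one of*
$$c(\rho)\le\bar v,\qquad W(\rho)=c(\rho),\qquad W(\rho)\ge\phi-\bar v.\tag{1}$$
*In particular, $c\le W+\bar v$. Moreover, if $\bar v\le\phi/2$, then $W(\rho)\le\phi\rho/2$ for all $\rho$, with equality for $2\bar v/\phi\le\rho\le1$.*

*Proof.* Again give the defender budget 1.

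Suppose first that $\bar v>\phi/2$. Draw $U$ uniformly from $[0,1]$. The defender places $U$ on the most valuable battlefield and $(1-U)v_b/\bar v$ on every other $b$, which is feasible. A force $x$ on any battlefield $b$ then wins with probability at most $\bar vx/v_b$. Hence $W(\rho)\le c(\rho):=\min\{\phi,\bar v\rho\}$. For $\rho\le1$ we have $c(\rho)\le\bar v$. For $\rho\ge1$, player $A$ can secure the most valuable battlefield, so $W(\rho)\ge\bar v>\phi-\bar v$.

Now suppose $r:=2\bar v/\phi\le1$. Fix $\rho\in[r,1/r]$ and put $M=\max\{1,\rho\}$. For the player with budget $Z\in\{1,\rho\}$, consider the Lotto marginals: the force on $b$ is uniform on $[0,2Mv_b/\phi]$ with probability $Z/M$, and is zero otherwise. The means sum to $Z$, and the longest interval has length $rM\le Z$. By Proposition 1, a Blotto strategy has these marginals.

Against this strategy, a force $x$ on $b$ wins with probability at most $1-Z/M+Z\phi x/(2M^2v_b)$. Applied to the defender's strategy, this gives
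$$W(s)\le c_M(s):=\phi\Big(1-\frac1M+\frac{s}{2M^2}\Big)\quad\text{for all }s\ge0.$$
Applied to $A$'s strategy, it gives
$$W(\rho)\ge\phi\Big(\frac\rho M-\frac{\rho}{2M^2}\Big)=c_M(\rho).$$

Let $c=\min\{\phi,\ \min_{1\le M\le1/r}c_M\}$. Then $W\le c$, with equality on $[r,1/r]$. For $\rho<r$ we have $c(\rho)\le c_1(r)=\bar v$. For $\rho>1/r$ we have $W(\rho)\ge W(1/r)=\phi-\bar v$. Finally, $c_1(s)=\phi s/2$, which gives $c(0)=0$ and the last claim. ∎

**Proof of Theorem 1.** *First bound.* Suppose some optimal split after the discard gives $A$ a positive payoff on front 1. That payoff is at least $H_1$ by Lemma 1, so $\Gamma\le\phi_1-H_1$.

Otherwise, $A$'s optimal payoff after the discard is $W_2(X_A/X_2)$. Its optimal payoff without the discard is no larger, so $y=0$ is optimal there. This split gives player 1 all of $\phi_1$, and so $\Gamma\le0$.

*Second bound.* Scale the budgets so that $X_2=1$, and apply Lemma 2 to front 2. Let $\rho$ and $\rho'$ be the force ratios on front 1 under optimal splits without and with the discard. Then $\Gamma\le D:=W_1(\rho)-W_1(\rho')$. We may assume $D>0$, so that $\rho'<\rho$. Define
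$$\begin{aligned}z_1&=X_A-\rho X_1,& z_1'&=X_A-(1-\theta)\rho X_1,\\ z_2&=X_A-\rho'X_1,& z_2'&=X_A-(1-\theta)\rho'X_1.\end{aligned}$$
All four numbers lie in $[0,X_A]$, so both ratios are available to $A$ in both games. Optimality of the two splits gives
$$W_2(z_2)-W_2(z_1)\le D\le W_2(z_2')-W_2(z_1').$$
We consider the three alternatives in (1) at $z_1'$.

- Suppose $c(z_1')\le\bar v_2$. Since $\rho X_1\le X_A$, we have $z_1'\ge\theta X_A$. Hence $\theta D\le\theta c(X_A)\le c(\theta X_A)\le\bar v_2$.

- Suppose $W_2(z_1')=c(z_1')$. We have $z_1'\ge z_1$, $z_2'\ge z_2$ and $z_2'-z_1'=(1-\theta)(z_2-z_1)$. By concavity and $W_2\le c\le W_2+\bar v_2$,
$$D\le c(z_2')-c(z_1')\le(1-\theta)\big(c(z_2)-c(z_1)\big)\le(1-\theta)(D+\bar v_2).$$

- Suppose $W_2(z_1')\ge\phi_2-\bar v_2$. Then $D\le\bar v_2$.

In each case $\theta D\le\bar v_2$. ∎

**Proof of Theorem 2.** *Part 1):* Write $X_A=n_2X_2+d$, and impose
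$$X_2>2n_1X_1,\qquad \frac{(1-\theta)X_1}{n_1}<d<\min\Big\{\frac{X_1}{n_1},\ \frac{(1-\theta)X_1}{n_1-\frac12}\Big\}.$$
These conditions define a nonempty open set on which $X_1<X_2<X_A$. By Lemma 1, a split with $y\le d$ wins all of front 2. A split with $y>d$ earns at most $\phi_1+\phi_2-H_2$ in total, with equality only if it wins all of front 1.

Without the discard, a split with $y\le d$ wins nothing on front 1 and earns $\phi_2$. The split $y=n_1X_1$ leaves at least $(n_2-\frac12)X_2$ for front 2, and earns $\phi_1+\phi_2-H_2>\phi_2$. Every optimal split therefore leaves player 1 with $0$.

With the discard, the split $y=d$ earns $\phi_2+H_1>\phi_1+\phi_2-H_2$. Every optimal split therefore has $y\le d$ and wins exactly $H_1$ on front 1. Player 1 receives $\phi_1-H_1$.

*Part 2):* Let front 2 be a single battlefield of value 1. Let front 1 have two equal battlefields with $\phi_1=\frac43(1-\varepsilon)$, where $0<\varepsilon<\frac14$. Part 1 gives $\Gamma=1-\varepsilon$. This proves the second claim, and also the first claim when $\theta>\frac14$.

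Now let $\theta\le\frac14$. Front 2 has $n\ge1/\theta$ battlefields of value 1, and $X_2=n$. By Lemmas 1 and 2, a force $z$ sent there wins nothing if $z<1$, never wins more than $z/2$, and wins exactly $z/2$ if $2\le z\le n$. Choose $\ell$ and $w$ with
$$\frac\ell2<\frac1{4\theta}<w<\frac{(1+\theta)\ell}2.$$
Front 1 has two battlefields, of values $V$ and $w$. We take $V>\ell$ so large that $H_1=Vw/(V+w)>1/(4\theta)$. Set $X_1=\ell$ and $X_A=2\ell$.

Without the discard, the split $y=2\ell$ earns $V+w$. A split with $\ell\le y<2\ell$ earns at most $V+w-H_1+\ell/2$. A split with $y<\ell$ lets player 1 secure $V$, and so earns at most $w+\ell$. Both amounts are less than $V+w$, so player 1 receives $0$.

With the discard, winning all of front 1 leaves $A$ at most $2\theta\ell<1$ for front 2, and so earns $V+w$. The split $y=(1-\theta)\ell$ secures $V$ and leaves $(1+\theta)\ell\in[2,n]$ for front 2. It earns at least $V+(1+\theta)\ell/2>V+w$. Hence no optimal split wins all of front 1, and Lemma 1 gives $\Gamma\ge H_1>1/(4\theta)$. ∎

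### B. The Network Setting

Call a front *empty* if both forces on it are zero.

**Lemma 3.** *Every network game has an equilibrium. If $x^k\to x$, where $x^k$ is an $\varepsilon_k$-equilibrium and $\varepsilon_k\to0$, then $x$ is an equilibrium with no empty front, and the payoffs converge.*

*Proof.* Scaling all of a player's forces by $1-e$ loses at most a fraction $e$ of its payoff.

Suppose a front is empty in $x$. Along a subsequence, one of its two players wins at most half of it. That player can scale its forces by $1-e$ and send the freed budget to this front, winning a share that tends to 1. For small $e$ this contradicts $\varepsilon_k\to0$. So no front is empty, and payoffs are continuous at $x$.

The payoff of a deviation with all forces positive is continuous in the opponents' forces. No such deviation is therefore profitable at $x$. By the scaling bound, no other deviation is profitable either.

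For existence, require every force to be at least $\varepsilon$. The restricted game is continuous and concave, so it has an equilibrium [12]. By the scaling bound, this is an $O(\varepsilon)$-equilibrium of the original game. Let $\varepsilon\to0$. ∎

As in [10], we describe equilibria by prices. By Lemma 3 and concavity, a feasible profile is an equilibrium if and only if no front is empty and there are $\lambda_i\ge0$ such that
$$\frac{\phi_{ij}\,x_{ji}}{\max\{x_{ij},x_{ji}\}^2}\le\lambda_i,\quad\text{with equality if }x_{ij}>0,\tag{2}$$
and every player with $\lambda_i>0$ spends its whole budget. In that case $x_{ij}$ maximizes
$$z\mapsto2\phi_{ij}L(z,x_{ji})-\lambda_iz\quad\text{on }[0,\infty).\tag{3}$$
A player who is attacked on some front has a positive price. It is then attacked on all of its fronts, and spends its whole budget.

Suppose values are common. Let $(x,\lambda)$ and $(x',\lambda')$ be equilibria, possibly for different budgets, and put $T_{jk}=(\lambda_j'-\lambda_j)(x_{jk}'-x_{jk})$. On the front $jk$, compare each of the four maximizers in (3) with the same player's force in the other equilibrium. When the four inequalities are added, the $L$ terms cancel because $L(x,y)+L(y,x)=1$. We obtain
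$$T_{jk}+T_{kj}\le0,\tag{4}$$
with equality only if all four comparisons are equalities. If player $j$ has the same budget in both games, then also
$$\sum_kT_{jk}\ge0.\tag{5}$$
Indeed, if $j$ spends less in one equilibrium than in the other, its price there is zero.

**Proof of Theorem 3, part 1.** Multiplying all of one player's values by a positive constant changes neither the equilibria nor the profitability of a discard. On a forest, such constants can be chosen one vertex at a time to make values common. So assume common values.

Let $x$ and $x'$ be equilibria before and after a discard by $i$. If $\lambda_i=0$, then $i$ already wins everything, so assume $\lambda_i>0$. Summing (5) over $j\ne i$ and using (4) gives
$$\sum_kT_{ik}\le0\le\sum_kT_{ki}.\tag{6}$$
Since $i$'s total spending falls, it follows that $\alpha:=\lambda_i'/\lambda_i\ge1$.

Fix a neighbor $k$. Put $\psi(z)=2\phi_{ik}L(z,1)$, $\rho=x_{ik}/x_{ki}$ and $g=\lambda_ix_{ki}$, and define $\rho',g'$ likewise. By (3),
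$$g'(\rho'-\rho)\le\psi(\rho')-\psi(\rho)\le g(\rho'-\rho).$$
By (2), $\lambda_k=\lambda_i\rho$ and $\lambda_k'=\lambda_i'\rho'$. Expanding $T_{ik}$ and $T_{ki}$, we get
$$T_{ik}-T_{ki}=(\rho'-\rho)\Big(\alpha g-\frac{g'}\alpha\Big)\ge\Big(\alpha-\frac1\alpha\Big)\big(\psi(\rho')-\psi(\rho)\big).$$
If $\alpha>1$, summing over $k$ and using (6) gives $u_i'\le u_i$.

If $\alpha=1$, every $T_{ik}$ is zero, and so is every $T_{ki}$ by (4) and (6). Thus $g=g'$ or $\rho=\rho'$. Since $\psi$ is differentiable, $\rho=\rho'>0$ also forces $g=g'$. So either $g=g'$ or $\rho=\rho'=0$, and in both cases $\psi(\rho')-\psi(\rho)=\lambda_i(x_{ik}'-x_{ik})$. Summing over $k$ gives $u_i'<u_i$. ∎

**Proof of Theorem 3, part 2.** Until Step 5, $G$ is a cycle of length $N\ge3$. Put $m=\lfloor(N-1)/2\rfloor$ and $\sigma=(-1)^{m-1}$. Label the players in order $p_0,w_1,p_1,\dots,w_m,p_m$, followed by one more player $r$ if $N$ is even. The discarding player is $w_1$.

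We first build a common-value game in which $w_1$'s force against $p_0$ is extremely sensitive to $w_1$'s budget. We then perturb one value.

*Step 1: The path from $p_0$ to $p_m$.* Every front of a player $w_j$ has value 1. Set $X_{p_j}=2$ for $0<j<m$, set $X_{w_j}=\frac1{10}$ for $2\le j<m$, and set $X_{w_m}=\frac1{20}$ if $m\ge2$.

Take $y$ near 1, $P>0$ and $Q\ge0$. Let $y_j=y$ for odd $j$ and $y_j=2-y$ for even $j$. Define
$$\lambda_{p_0}=P,\qquad\lambda_{p_m}=Q,\qquad\lambda_{p_{j-1}}=X_{w_j}/y_j^2-\lambda_{p_j}\quad(2\le j\le m).$$
Each neighbor $p$ of $w_j$ sends $y_j$ against $w_j$, and $w_j$ sends $\lambda_py_j^2$ against $p$.

When $y=1$ and $Q=0$, the prices of $p_1,\dots,p_{m-1}$ all equal $\frac1{20}$. Fix $\beta\in(0,\frac1{100})$ so small that these prices lie in $(0,\frac1{10})$ whenever $|y-1|,P,Q\le\beta$. Then (2) holds on these fronts with $\lambda_{w_j}=1/y_j$, and the budgets set so far are spent exactly. Player $w_1$ sends $a$ against $p_0$ and spends $\xi<\frac18$ in total, where
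$$a=y^2P,\qquad\xi=y^2\big(\Phi+R(y)\big),$$
$$\Phi=P+\sigma Q,\qquad R(y)=\sum_{j=2}^m(-1)^jX_{w_j}/y_j^2.$$
Note that $R$ is nondecreasing.

*Step 2: Closing the cycle.* Put $\kappa=\beta/3$, fix a small $t_0\in(0,\frac14]$, and let $\varepsilon>0$ be small. In each case below, we give $y,P,Q$ as functions of a parameter $t$ in an interval $I$. Dots denote derivatives in $t$.

**Case A: $N$ odd.** Set $X_{p_0}=1$ and $X_{p_m}=1+\varepsilon$. The front $p_0p_m$ has value $\kappa\varepsilon$, and $I=[-t_0,t_0]$.

For $t\le0$, let $y=1+\varepsilon t$. On their shared front, $p_0$ sends $-\varepsilon t$ and $p_m$ sends $\varepsilon(1-\sigma t)$. Condition (2) holds with
$$P=\frac\kappa{1-\sigma t},\qquad Q=\frac{-\kappa t}{(1-\sigma t)^2}.$$
Thus $\dot P=\sigma\kappa/(1-\sigma t)^2$ and $\dot\Phi=-2\kappa t/(1-\sigma t)^3$.

For $t\ge0$, let $y=1$, and let the two forces be $0$ and $\varepsilon$. Condition (2) holds with $P=\kappa(1+t)$ and $Q=0$. At $t=0$ we use both one-sided derivatives.

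**Case B: $N\equiv2\pmod4$, so $\sigma=-1$.** Set $X_{p_0}=X_{p_m}=1+\varepsilon$ and $X_r=2\varepsilon$. The fronts $p_0r$ and $p_mr$ have values $2\kappa\varepsilon$ and $\kappa\varepsilon/2$. Let $I=[-t_0,t_0]$ and $y=1+\varepsilon t$.

Against $r$, player $p_0$ sends $\varepsilon(1-t)$ and $p_m$ sends $\varepsilon(1+t)$. Player $r$ sends $2\varepsilon\sqrt{1-t^2}$ against $p_0$ and the rest against $p_m$. Condition (2) holds with
$$\lambda_r=\frac{\kappa}{2(1+t)},\qquad P=\frac\kappa{\sqrt{1-t^2}},\qquad Q=\kappa\frac{1-\sqrt{1-t^2}}{(1+t)^2}.$$
Thus $\dot P=\kappa t+O(t^3)$ and $\dot\Phi=3\kappa t^2+O(t^3)$. We take $t_0$ small enough that $\dot\Phi>0$ on $I\setminus\{0\}$.

**Case C: $N\equiv0\pmod4$, so $\sigma=1$.** Set $X_{p_0}=X_r=1$ and $X_{p_m}=1+\varepsilon$. Both fronts of $r$ have value $\kappa$. Let $t=y=1-b$ with $b\in[\varepsilon/3,\beta]$, and put $\tau=\sqrt{1+\varepsilon/b}\in(1,2]$.

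Against $r$, player $p_0$ sends $b$ and $p_m$ sends $b+\varepsilon$. Player $r$ replies with $1/(1+\tau)$ and $\tau/(1+\tau)$, respectively. Condition (2) holds with
$$\lambda_r=\kappa b(1+\tau)^2,\qquad P=\kappa(1+\tau),\qquad Q=\kappa(1+1/\tau).$$
Thus $\dot P=\kappa\varepsilon/(2\tau b^2)$ and $\dot\Phi=\dot P\,\varepsilon/(b+\varepsilon)$.

In every case, each $t\in I$ gives an equilibrium of the game in which $w_1$ has budget $\xi(t)$. Differentiating,
$$\dot a=y^2\dot P+2yP\dot y,\qquad\dot\xi=y^2\dot\Phi+K\dot y,$$
where $K=2\xi/y+y^2R'(y)$ lies between two positive constants independent of $\varepsilon$. Hence $\dot\xi>0$ on $I$.

Let $s=\sigma$ in Case A and $s=1$ otherwise. Define
$$M=\max_{t\in I}\ s\,\dot a/\dot\xi,$$
and let $t^*$ attain the maximum. We claim that, as $\varepsilon\to0$:

- (a) $M\to\infty$;
- (b) eventually $\dot y(t^*)>0$, and $\xi(t^*)$ stays a fixed positive distance from both ends of $\xi(I)$.

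For (a), evaluate the ratio at $t=0^-$ in Case A, at $t=\sqrt\varepsilon$ in Case B, and at $b=\varepsilon^{2/3}$ in Case C. It has order $\varepsilon^{-1}$, $\varepsilon^{-1/2}$ and $\varepsilon^{-1/3}$, respectively.

For (b), consider two end segments of $I$. In Cases A and B they are given by $t_0/2\le|t|\le t_0$, where $\dot\Phi$ is bounded below by a positive constant. In Case C they are $\beta/2\le b\le\beta$, where $\dot P$ is bounded, and $\varepsilon/3\le b\le\varepsilon$, where $\dot\Phi\ge\dot P/2$ and $\tau$ ranges over $[\sqrt2,2]$. On each segment, $|\dot a|/\dot\xi$ is bounded and $\xi$ increases by at least a positive constant, uniformly in $\varepsilon$. By (a), $t^*$ eventually lies in neither segment. Finally, $\dot y$ vanishes only on the piece $t\ge0$ of Case A, where $|\dot a|/\dot\xi=1$. This proves (b).

*Step 3: Uniqueness.* Let $x$ be the equilibrium constructed for $t$, and let $x'$ be any equilibrium of the same game. We show that $x'=x$, except possibly for the forces sent by $p_m$ when $Q=0$.

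Since (5) holds for every player, (4) is an equality on every front. So $x_{jk}'$ also maximizes the function (3) that $x_{jk}$ maximizes. If $x_{jk}>x_{kj}>0$, that function is concave, and strictly concave near $x_{jk}$. Hence $x_{jk}'=x_{jk}$. This fixes the forces sent by $p_0,\dots,p_{m-1}$ against the players $w_j$, and also the force of $p_m$ against $w_m$ if $Q>0$.

Next we show that $\lambda_{p_m}'=Q$, using that an attacked player spends its whole budget.

- In Case A with $t<0$, the force of $p_m$ against $p_0$ is fixed, and $p_0$'s budget fixes the reply. With $t\ge0$, player $p_0$ has nothing left to send against $p_m$.
- In Case B, the force of $r$ against $p_0$ is fixed. The budgets of $p_0$ and then $r$ fix their remaining forces. The force of $p_m$ against $r$ is fixed unless $r$ sends nothing against $p_m$.
- In Case C, both forces of $r$ are fixed, and the budgets of $p_0$ and $p_m$ fix the replies.

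So either $p_m$ is unattacked in both equilibria, or both forces on the front by which $p_m$ closes the cycle are unchanged. In either case $\lambda_{p_m}'=Q$.

Each $w_j$ has budget less than $y_j$. Therefore (2) fixes the force of $w_m$ against $p_m$. The budget of $w_m$ then fixes its force against $p_{m-1}$, which fixes $\lambda_{p_{m-1}}'$. Continuing down to $w_1$ proves the claim.

*Step 4: The disagreement.* Take $\varepsilon$ small, and put $\delta=-s\delta_0$ with $0<\delta_0<1/M<\frac12$. Change $p_0$'s value for its front with $w_1$ from $1$ to $1/(1+\delta)$, and leave all other values alone. Define
$$X(t)=\xi(t)+\delta a(t)<\tfrac15.$$
Then $\dot X\ge(1-\delta_0M)\dot\xi>0$, and the first inequality is an equality at $t^*$. Since $\dot y(t^*)>0$, choosing $\delta_0$ close enough to $1/M$ makes the derivative of $X/y$ negative at $t^*$. So there are $t_1<t_2$, arbitrarily close to $t^*$, with
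$$X(t_1)<X(t_2),\qquad\frac{X(t_1)}{y(t_1)}>\frac{X(t_2)}{y(t_2)}.\tag{7}$$

Consider any equilibrium $x$ of the modified game in which $w_1$ has budget $X(t_i)$. We claim that $x_{p_0w_1}>2x_{w_1p_0}$. If not, then (2) and $x_{w_1p_0}\le\frac15$ give $\lambda_{p_0}\ge\frac56$. Player $p_0$ then spends its whole budget, and sends at least $\frac35$ to its other front. That front has value at most $\kappa$, so (2) gives $\lambda_{p_0}\le2\kappa$, a contradiction.

Now divide $x_{w_1p_0}$ by $1+\delta$ and restore $p_0$'s value to 1. By the claim, $w_1$ remains outnumbered on this front, so the left side of (2) is unchanged for both players. We obtain an equilibrium of the common-value game, with a budget for $w_1$ that is within $|\delta|$ of $X(t_i)$. By (a) and (b), for small $\varepsilon$ this budget equals $\xi(t)$ for some $t\in I$.

By Step 3, $w_1$ sends $a(t)$ against $p_0$ in this equilibrium. Undoing the division gives $X(t_i)=\xi(t)+\delta a(t)=X(t)$, so $t=t_i$. Step 3 also shows that every positive force of $w_1$ meets the larger force $y(t_i)$. Its payoff in $x$ is therefore $X(t_i)/(2y(t_i))$.

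By (7), discarding from $X(t_2)$ down to $X(t_1)$ is profitable. Since $|\delta|<1/M\to0$, the disagreement can be made smaller than $\eta$.

*Step 5: Graphs containing a cycle.* Use the instance above on a cycle of $G$. Give every other player budget 1, and give every other front the common value $\gamma$. The restriction of any equilibrium to the cycle is an $O(\gamma)$-equilibrium of the cycle game. By Lemma 3 and compactness, as $\gamma\to0$ the payoff of $w_1$ with budget $X(t_i)$ tends to $X(t_i)/(2y(t_i))$, uniformly over equilibria. By (7), the discard remains profitable for small $\gamma>0$. ∎
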